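# Minimum Cuts in Dynamic Streams by Divide and Conquer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of cuts in a graph presented as a stream of edge insertions and deletions. Our algorithm splits the edges into disjoint subsets by hashing their two endpoints, keeps a coarse linear sketch of each subset, and adds up the local estimates. We show that $\tilde O(n/\varepsilon)$ bits suffice to estimate any fixed cut of any weighted directed graph on $n$ vertices, with error at most $\varepsilon$ times the geometric mean of its values in the two directions. Consequently a $(1+\varepsilon)$-approximate minimum cut of an undirected graph can be found in one pass with $\tilde O(n/\varepsilon)$ bits. This is optimal up to logarithmic factors and improves the bound $\tilde O(n/\varepsilon^2)$ previously known in the presence of deletions. The analysis rests on a second order decomposition resembling that of Lin, Guo and Zhou for distributed regression. We also obtain a one-pass algorithm for all effective resistances of a graph with a spectral gap.

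## 1. Introduction and the Sketching Algorithm

Many graphs met in practice are too large to store, and they change while they are being read. Several ways of summarizing them have been developed, among them cut sparsifiers (Benczúr and Karger, 1996), sketches that answer one cut query at a time (Andoni et al., 2016), and linear sketches (Ahn et al., 2012a,b; Kapralov et al., 2017). A linear sketch processes a deletion just as it processes an insertion. Such sketches find a $(1+\varepsilon)$-approximate minimum cut in one pass with $\tilde O(n/\varepsilon^2)$ bits, where $\tilde O$ hides powers of $\log n$. Ding et al. (2025) lowered this to the optimal $\tilde O(n/\varepsilon)$ for streams without deletions, and left the case of deletions open.

Our goal is to settle that case. A *dynamic stream* on $V=\{1,\dots,n\}$ inserts and deletes edges with positive integer weights at most $M=n^{O(1)}$. Each pair carries at most one edge at any time, and a deletion names the weight of the deleted edge. The stream and the queries do not depend on the random choices of the algorithm. Space means all bits held during the pass, including random seeds. Let $W\in\{0,\dots,M\}^{V\times V}$ be the final weight matrix, which is symmetric for an undirected graph, and write
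$$W(S,T)=\sum_{u\in S,\ v\in T}W_{uv}.$$
The cut $S$ has value $W(S,S^c)$.

The algorithm draws independent, uniformly random maps $h_1,h_2:V\to\{1,\dots,k\}$. They divide $V\times V$ into the $k^2$ disjoint subsets
$$E_{ij}=h_1^{-1}(i)\times h_2^{-1}(j).$$
Each subset receives an independent copy $\Phi^{ij}$ of a random matrix with polylogarithmically many rows and one column $\Phi^{ij}_{uv}$ for each pair $(u,v)$. This matrix and its decoder $\psi$ are given in Lemma 11. We maintain the $2nk$ short vectors
$$\mathbf r_{u,j}=\sum_{v:\,h_2(v)=j}W_{uv}\,\Phi^{h_1(u),j}_{uv},\qquad \mathbf c_{i,v}=\sum_{u:\,h_1(u)=i}W_{uv}\,\Phi^{i,h_2(v)}_{uv}.\tag{1}$$
Given $S,T\subseteq V$, we estimate $W(S,T^c)$ by the sum of local estimators
$$\overline P=\sum_{i,j=1}^k\psi\Big(\sum_{u\in S:\,h_1(u)=i}\mathbf r_{u,j}-\sum_{v\in T:\,h_2(v)=j}\mathbf c_{i,v}\Big).\tag{2}$$
There are $k^2$ local estimators, although each vertex takes part in at most $2k$ of them.

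Our analysis resembles the approach of Lin, Guo and Zhou (2017) to distributed kernel regression. There, the first order parts of the local estimators are linear in the data and add up to the corresponding term for the whole sample. What remains on each subset is a product of two deviations, and its centered part averages out by independence.

For a cut, the first order part is the net weight crossing it, which is known exactly from the degrees. We shall estimate the remainder with a variance bounded by the *product* of the weights crossing in the two directions. The random partition reduces this product by the factor $k^2$, so $k$ of order $1/\varepsilon$ is enough. As a by-product, we combine the sketch with the operator identity of Lin, Guo and Zhou to estimate effective resistances.

## 2. Main Results

### 2.1 Error Bounds for the Sketching Algorithm

Our first main result, proved in Section 5, assumes no connectivity, expansion or balance.

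**Theorem 1.** *Let $0<\varepsilon,\delta<1$. There is a linear sketch of $O(n\varepsilon^{-1}\log^4n\,\log(2/\delta))$ bits with the following property. For every $W\in\{0,\dots,M\}^{V\times V}$ and all fixed $S,T\subseteq V$, it yields a number $\widehat P$ such that, with probability at least $1-\delta$,*
$$\big|\widehat P-W(S,T^c)\big|\le\varepsilon\sqrt{W(S,T^c)\,W(S^c,T)}.\tag{3}$$
*An update takes time $\mathrm{polylog}(n)\log(2/\delta)$, and a query takes time $\mathrm{poly}(n)\log(2/\delta)$.*

The choice $T=S$ gives relative error bounds for cuts.

**Corollary 2.** *Any fixed cut of an undirected graph can be estimated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, from a linear sketch of $\tilde O(n\varepsilon^{-1}\log(2/\delta))$ bits. For a directed graph and $\beta\ge1$, the same holds with $\tilde O(n\sqrt\beta\,\varepsilon^{-1}\log(2/\delta))$ bits for any fixed cut satisfying $W(S^c,S)\le\beta\,W(S,S^c)$.*

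Taking different sets $S$ and $T$ gives a bound for quadratic forms. For an undirected graph, let $D$ be the diagonal matrix of weighted degrees and let $L=D-W$ be the Laplacian.

**Corollary 3.** *Let $W$ be symmetric, let $H\ge1$ be an integer, and fix $g\in\{-H,\dots,H\}^V$. With probability at least $1-3(n+1)^2\delta$, the sketch of Theorem 1 determines $g^\top Lg$ with error at most*
$$10\,\varepsilon\,(1+\ln H)^2\sqrt{(g^\top Lg)(g^\top Dg)}.$$

**Remark 4.** The vectors $\mathbf r_{u,j}$ and $\mathbf c_{i,u}$ depend only on the edges at $u$. Theorem 1 is therefore also a one-round protocol with shared randomness, in which every vertex sends $\tilde O(\varepsilon^{-1}\log(2/\delta))$ bits to a central processor. Since (1) is linear in $W$, it also permits updates that increase or decrease the weight of an existing edge.

### 2.2 Optimal Space for the Minimum Cut

Our second main result is proved in Section 6. Denote by $\lambda$ the minimum of $W(S,S^c)$ over $\emptyset\ne S\ne V$.

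**Theorem 5.** *Let $0<\varepsilon<1$. There is an algorithm that makes one pass over a dynamic stream of an undirected weighted graph, uses $\tilde O(n/\varepsilon)$ bits, and then outputs in polynomial time a set $\emptyset\ne S\ne V$ and a number $\widehat\lambda$. With probability $1-O(1/n)$,*
$$W(S,S^c)\le(1+\varepsilon)\lambda\qquad\text{and}\qquad|\widehat\lambda-\lambda|\le\varepsilon\lambda.$$

This matches the following lower bound of Ding et al. (2025), whose short proof is included in the Appendix for completeness.

**Proposition 6.** *There is a constant $\varepsilon_0>0$ such that, for $1/n\le\varepsilon\le\varepsilon_0$, every one-pass algorithm that achieves $|\widehat\lambda-\lambda|\le\varepsilon\lambda$ with probability at least $2/3$ uses $\Omega(n/\varepsilon)$ bits. This holds even for unweighted graphs and without deletions.*

In this range the space complexity of the problem in dynamic streams is thus $n/\varepsilon$, up to logarithmic factors.

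The effective resistance between vertices $u$ and $v$ of a connected graph is $R(u,v)=(e_u-e_v)^\top L^{-1}(e_u-e_v)$. Here and below, Laplacians are inverted on the orthogonal complement of the constant vectors.

**Corollary 7.** *Let $0<\varepsilon<1$ and $0<\gamma\le1$ be given. Assume that the final graph is undirected and connected, and that the second smallest eigenvalue of $D^{-1/2}LD^{-1/2}$ is at least $\gamma$. Then one pass and $\tilde O(n/(\varepsilon\sqrt\gamma))$ bits suffice to determine all effective resistances within a factor $1\pm\varepsilon$, with probability $1-O(1/n)$.*

**Remark 8.** Corollary 7 improves on $\tilde O(n/\varepsilon^2)$ only when $\gamma$ is much larger than $\varepsilon^2$. We do not know whether the dependence on $\gamma$ can be removed. We have not determined the optimal powers of $\log n$ in any of these results.

## 3. Comparisons and Discussion

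For dynamic streams, Ahn et al. (2012b) proved that $\tilde O(n/\varepsilon^2)$ bits suffice for the minimum cut and for a cut sparsifier. Kapralov et al. (2017) obtained the same bound for spectral sparsifiers, and hence for effective resistances. To our knowledge these were the best one-pass bounds with deletions. A summary that is accurate on all cuts at once cannot do better, since it needs $\Omega(n\log n/\varepsilon^2)$ bits (Carlson et al., 2019). For example, at $\varepsilon=n^{-1/2}$ the earlier bound is no better than storing the graph, whereas Theorem 5 uses $\tilde O(n^{3/2})$ bits.

When the whole graph is available, Andoni et al. (2016) showed that $\tilde O(n/\varepsilon)$ bits suffice for any one fixed cut, and that $\Omega(n/\varepsilon)$ are needed. Two of their ideas are used here: exact degrees reduce the variance, and a coarse sparsifier supplies a short list of candidates for the minimum cut. Their result was extended to quadratic forms and resistances by Jambulapati and Sidford (2018) and Chu et al. (2018), with later improvements by Jambulapati et al. (2024) and Lau et al. (2024). All these constructions first decompose the graph, into well-connected pieces or short cycles, and what they store depends on that decomposition. Our partition is chosen before any edge is seen.

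Under the assumption that no edge is deleted, Ding et al. (2025) reached $\tilde O(n/\varepsilon)$ bits for the minimum cut, and for resistances without a gap condition. Their algorithm repeatedly compresses the edges read so far. The error of each compression is proportional to the weight present at that time, and it persists if this weight is later deleted. The error in (3) depends only on the final graph.

For directed graphs in which all cuts are $\beta$-balanced, Cen et al. (2021) gave a sketch of $\tilde O(n\sqrt\beta/\varepsilon)$ bits, and Cheng et al. (2024) proved this size optimal up to logarithmic factors. Corollary 2 attains it with a linear sketch.

Several of our tools are familiar. The cancellation of internal edges in a sum of vertex sketches is due to Ahn et al. (2012a). Sketching many small vertex subsets was used for spanners by Filtser et al. (2021). Adding coarse unbiased estimates over hash buckets appears in norm estimation (Nelson and Woodruff, 2010). Our local estimator combines precision sampling (Andoni et al., 2011) with CountSketch (Charikar et al., 2002), and its purpose is close to that of the perfect samplers of Jayaram and Woodruff (2018). The new step is to pair a local variance of product form with a partition by both endpoints.

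The proof of Theorem 1 inverts no operator. What it shares with Lin, Guo and Zhou (2017) is the separation of an additive first order part from a remainder of product form. Their operator identity itself enters in Corollary 7. Its use to reduce resistances to quadratic forms follows Jambulapati and Sidford (2018) and Chu et al. (2018).

It would be interesting to treat hypergraph cuts, and to treat resistances under arbitrary weight increments. Our proof of Corollary 7 needs a spectral sparsifier, which requires a superlinear number of linear measurements of the weights (Chen et al., 2026).

## 4. Second Order Decomposition of Cut Values

Fix $S,T\subseteq V$, and put $P=W(S,T^c)$ and $N=W(S^c,T)$. Let $P_{ij}$ and $N_{ij}$ be the contributions of $E_{ij}$ to these two sums. Define $y^{ij}\in\mathbb Z^{V\times V}$ by
$$y^{ij}_{uv}=W_{uv}\big(\mathbf 1_S(u)-\mathbf 1_T(v)\big)\quad\text{for }(u,v)\in E_{ij},$$
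and by zero elsewhere. Let $\Delta_{ij}$ be the sum of its entries.

**Lemma 9.** *The argument of $\psi$ in (2) equals $\Phi^{ij}y^{ij}$. The positive entries of $y^{ij}$ sum to $P_{ij}$, and its negative entries sum to $-N_{ij}$. Moreover,*
$$P=\sum_{i,j}\max\{\Delta_{ij},0\}+\sum_{i,j}\min\{P_{ij},N_{ij}\}.\tag{4}$$

**Proof.** For $(u,v)\in E_{ij}$, the vector $W_{uv}\Phi^{ij}_{uv}$ is added in (2) when $u\in S$ and subtracted when $v\in T$. This gives the first claim. The second follows from $W\ge0$ and the identity
$$\mathbf 1_S(u)\big(1-\mathbf 1_T(v)\big)=\big(\mathbf 1_S(u)-\mathbf 1_T(v)\big)+\big(1-\mathbf 1_S(u)\big)\mathbf 1_T(v).$$
It also gives $P_{ij}=\Delta_{ij}+N_{ij}$. Using this expression when $\Delta_{ij}>0$, and keeping $P_{ij}$ otherwise, yields (4). ∎

The first sum in (4) is computed exactly from the linear statistics $\Delta_{ij}$. Each term of the second will be estimated with variance of order
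$$(P_{ij}+N_{ij})\min\{P_{ij},N_{ij}\}\le2P_{ij}N_{ij}.$$
The next lemma shows why this form matters.

**Lemma 10.** *We have $\ \mathbb E\sum_{i,j}P_{ij}N_{ij}=PN/k^2$.*

**Proof.** The sum equals
$$\sum_{(u,v)\in S\times T^c}\ \sum_{(u',v')\in S^c\times T}W_{uv}W_{u'v'}\,\mathbf 1\{h_1(u)=h_1(u')\}\,\mathbf 1\{h_2(v)=h_2(v')\}.$$
In every term $u\ne u'$ and $v\ne v'$. The two indicators are therefore independent, each with mean $1/k$. ∎

Local variances of order $P_{ij}^2$ would not suffice. If $S$ is a single vertex, at most $k$ of the $P_{ij}$ are nonzero. Then $\sum P_{ij}^2\ge P^2/k$, which leads back to $n/\varepsilon^2$.

The local estimator is supplied by the following lemma, proved in the Appendix. For a vector $y$, let $P(y)=\sum_e\max\{y_e,0\}$ and $N(y)=P(-y)$.

**Lemma 11.** *Let $d\ge2$, $0<\rho<1/2$ and $\ell=\log(dM/\rho)$. There are a random integer matrix $\Phi$ with $d$ columns and a map $\psi$, computable in time $\mathrm{poly}(d,\ell)$, with the following properties.*

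*(a) The matrix has $O(\ell^2)$ rows and entries of $O(\ell)$ bits. It is determined by a seed of $O(\ell^4)$ bits, from which any column is computed in time $\mathrm{poly}(\ell)$.*

*(b) For every $y\in\{-M,\dots,M\}^d$, the law of $\psi(\Phi y)$ is within total variation distance $\rho$ of the law of a random variable $Z$ satisfying*
$$|\mathbb EZ-P(y)|\le\rho\min\{P(y),N(y)\},\qquad\operatorname{Var}Z\le2^{12}P(y)N(y).$$

## 5. Deriving the Error Bounds for the Sketching Algorithm

We first bound the error of a single run. Throughout, Lemma 11 is used with $d=n^2$ and $\rho=1/(8k^2)$.

**Proposition 12.** *The estimator (2) satisfies*
$$\operatorname{Prob}\Big[|\overline P-P|>\frac{200}{k}\sqrt{PN}\Big]\le\frac14.$$

**Proof.** Condition on $h_1,h_2$. The vectors $y^{ij}$ are then fixed and the outputs $\psi(\Phi^{ij}y^{ij})$ are independent. Their joint law is within total variation distance $k^2\rho=1/8$ of that of independent variables $Z_{ij}$ as in Lemma 11(b).

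Put $Z=\sum Z_{ij}$. By Lemma 9, its conditional bias as an estimator of $P$ is at most
$$\rho\sum_{i,j}\min\{P_{ij},N_{ij}\}\le\rho\min\{P,N\}\le\rho\sqrt{PN}.$$
Independence gives
$$\mathbb E\big[(Z-P)^2\mid h_1,h_2\big]\le2^{12}\sum_{i,j}P_{ij}N_{ij}+\rho^2PN.$$
By Lemma 10, $\mathbb E(Z-P)^2\le4097\,PN/k^2$. If $PN=0$, then $Z=P$ almost surely. Otherwise Markov's inequality shows that $|Z-P|>200\sqrt{PN}/k$ has probability at most $4097/40000<1/8$. Adding the total variation error completes the proof. ∎

**Proof of Theorem 1.** If $\varepsilon<1/n$, store $W$ itself. Otherwise let $k$ be the power of two in $[200/\varepsilon,400/\varepsilon)$. Then $k=O(n)$ and $\ell=O(\log n)$.

The vectors (1) occupy $O(nk\log^3n)$ bits. The $k^2$ seeds occupy $O(k^2\log^4n)=O(nk\log^4n)$ bits, and the maps $h_1,h_2$ occupy $O(n\log n)$ bits. A change of $W_{uv}$ requires computing one column and adding a multiple of it to two stored vectors.

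Let $\widehat P$ be the median of $O(\log(2/\delta))$ independent runs. Proposition 12 and Hoeffding's inequality give (3). ∎

**Proof of Corollary 2.** Take $T=S$ and apply Theorem 1 with accuracy $\varepsilon/\sqrt\beta$. Every cut of an undirected graph satisfies the condition with $\beta=1$. ∎

**Proof of Corollary 3.** Write $Q(f)=f^\top Lf$. First let $f\in\{0,\dots,H\}^V$, and put $S_r=\{u:f_u>r\}$. If $f_u>f_v$, exactly $(f_u-f_v)^2$ pairs of integers $(r,s)$ satisfy $f_v\le r,s<f_u$. Hence
$$Q(f)=\sum_{r,s=0}^{H-1}W\big(S_{\max\{r,s\}},\,S_{\min\{r,s\}}^c\big).\tag{5}$$
For $r\ge s$ we have
$$W(S_r,S_s^c)\le\frac{Q(f)}{(r-s+1)^2},\qquad W(S_r^c,S_s)\le\sum_{v\in S_s}D_{vv}\le\frac{f^\top Df}{(s+1)^2}.$$
The sum (5) involves at most $(n+1)^2$ distinct queries. If (3) holds for all of them, the total error is at most
$$2\varepsilon\sqrt{Q(f)\,f^\top Df}\sum_{0\le s\le r<H}\frac1{(r-s+1)(s+1)}\le2\varepsilon(1+\ln H)^2\sqrt{Q(f)\,f^\top Df}.$$

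For general $g$, with positive and negative parts $g^+$ and $g^-$, the parallelogram law gives
$$Q(g)=2Q(g^+)+2Q(g^-)-Q(|g|).$$
Each $f\in\{g^+,g^-,|g|\}$ satisfies $Q(f)\le Q(g)$ and $f^\top Df\le g^\top Dg$. Adding the errors proves the claim. ∎

## 6. Proof of the Space Bounds for Minimum Cuts and Resistances

We need two known results.

**Lemma 13** (Kapralov et al., 2017). *For $0<\eta<1$, one pass over a dynamic stream of an undirected graph and $\tilde O(n/\eta^2)$ bits suffice to recover, in polynomial time and with probability $1-O(1/n)$, a weighted graph whose Laplacian satisfies $(1-\eta)L\preceq\widetilde L\preceq(1+\eta)L$.*

The weighted case follows from the unweighted one by treating each binary digit of the weights separately.

**Lemma 14** (Karger and Stein, 1996). *A connected weighted undirected graph has $O(n^3)$ cuts of value at most $3/2$ times the minimum. They can all be listed in polynomial time with probability $1-O(1/n)$.*

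**Proof of Theorem 5.** Run two independent algorithms during the same pass: that of Lemma 13 with $\eta=1/5$, and that of Theorem 1 with accuracy $\varepsilon/3$ and $\delta=n^{-4}$. Suppose the first succeeds, and call its output $\widetilde G$. If $\widetilde G$ is disconnected, any of its components is a cut of value zero in the input graph, and we output it with $\widehat\lambda=0$.

Otherwise list the cuts of $\widetilde G$ given by Lemma 14. Every cut of $\widetilde G$ has value at least $4\lambda/5$, while a minimum cut of the input has value at most $6\lambda/5$ in $\widetilde G$. So the list contains a minimum cut of the input.

The list is independent of the second sketch. By Corollary 2 and a union bound, with probability $1-O(1/n)$ all listed cuts are estimated within a factor $1\pm\varepsilon/3$. Output the cut $S$ with the smallest estimate, and let $\widehat\lambda$ be that estimate. Then $|\widehat\lambda-\lambda|\le\varepsilon\lambda/3$ and
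$$W(S,S^c)\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,\lambda\le(1+\varepsilon)\lambda.$$
The total space is $\tilde O(n)+O(n\varepsilon^{-1}\log^5n)$. ∎

**Proof of Corollary 7.** We may assume $\varepsilon\ge1/n$, since otherwise the graph can be stored. Put $H=9n^3M$. Run independently the algorithm of Lemma 13 with $\eta=\sqrt\varepsilon/4$, and that of Theorem 1 with $\delta=n^{-5}$ and accuracy
$$\varepsilon'=\frac{\varepsilon\sqrt\gamma}{45(1+\ln H)^2}.$$
Together they use the stated space.

Fix $u\ne v$, and put $b=e_u-e_v$, $R=R(u,v)$ and $x=\widetilde L^{-1}b$. The second order decomposition of Lin, Guo and Zhou (2017) reads
$$L^{-1}-\widetilde L^{-1}=\widetilde L^{-1}(\widetilde L-L)\widetilde L^{-1}+\widetilde L^{-1}(\widetilde L-L)L^{-1}(\widetilde L-L)\widetilde L^{-1}.$$
Taking the quadratic form at $b$ and writing $\|f\|_L^2=f^\top Lf$, we get
$$R=2b^\top x-x^\top Lx+\|L^{-1}b-x\|_L^2.\tag{6}$$
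Expanding the square shows that (6) remains true for every vector $x$. The eigenvalues of $L^{1/2}\widetilde L^{-1}L^{1/2}$ lie between $1/(1+\eta)$ and $1/(1-\eta)$, so
$$\|L^{-1}b-x\|_L\le\frac{\eta}{1-\eta}\sqrt R\le\frac13\sqrt{\varepsilon R}.$$

Now round the entries of $x$ to the nearest multiples of $1/K$, where $K=6n^2M$. All resistances between distinct vertices lie in $[1/(nM),n]$. The rounding therefore moves $x$ by at most $n\sqrt M/K\le\frac16\sqrt{\varepsilon R}$ in $\|\cdot\|_L$. For the rounded vector, the last term of (6) is at most $\varepsilon R/4$, and $x^\top Lx\le9R/4$. It remains to estimate $x^\top Lx$ with relative error $\varepsilon/3$, since $2b^\top x$ minus this estimate is then within $\varepsilon R$ of $R$.

Let $a$ be the degree-weighted mean of the integer vector $Kx$, let $c$ be an integer nearest to $a$, and put $g=Kx-c\mathbf 1$. For any vertices $s,t$ we have $|x_s-x_t|\le\|x\|_L\sqrt{R(s,t)}\le3n/2$, so $g\in\{-H,\dots,H\}^V$. Also $|c-a|\le|Kx_s-a|$ for every $s$. Hence the gap assumption gives
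$$g^\top Dg\le2(Kx-a\mathbf 1)^\top D(Kx-a\mathbf 1)\le\frac2\gamma\,g^\top Lg.$$
The vector $g$ is independent of the second sketch. Corollary 3 thus estimates $g^\top Lg=K^2x^\top Lx$ with relative error at most $10\sqrt2\,\varepsilon/45<\varepsilon/3$. A union bound over the pairs $u,v$ finishes the proof. ∎

## Appendix

To store the random matrices we use the following generator, in the way introduced by Indyk (2006).

**Lemma 15** (Nisan, 1992). *Let $d\ge2$ and $s\ge\log_2d$. There is a generator that maps a seed of $O(s\log d)$ bits to $d$ blocks of $s$ bits, each computable in time $\mathrm{poly}(s)$, with the following property. For any automaton with at most $2^s$ states that reads the blocks once and in order, the law of the final state is within total variation distance $2^{-s}$ of its law under independent uniform blocks.*

**Proof of Lemma 11.** We first construct $\Phi$ with independent columns. Put $\Lambda=\lceil\ln(20d/\rho)\rceil\ge4$ and $r=32\Lambda+1$. Let $m$ and $q$ be the smallest powers of two with $m\ge16\Lambda$ and $q\ge512\,dM/\rho$.

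A *multiplier* is a random variable $\xi=\lfloor q^2/U\rfloor/q$, with $U$ uniform on $\{1,\dots,q\}$. It satisfies $\xi\ge1$ and $q/U-1/q<\xi\le q/U$, which gives
$$\frac1t-\frac2q\le\operatorname{Prob}[\xi>t]\le\frac1t\qquad(t\ge1).\tag{7}$$
The upper bound holds for all $t>0$. For $a\ge0$ it implies
$$\mathbb E\min\{1,a^2\xi^2\}\le\int_0^1\frac a{\sqrt t}\,dt=2a.\tag{8}$$

The sketch of $y$ has three parts. All multipliers, uniform signs and uniform buckets in it are independent.

1. The sum $\Delta=\sum_ey_e=P(y)-N(y)$.
2. The sums $Y_l=\sum_e\omega_{le}\xi_{le}y_e$ for $l=1,\dots,r$, with signs $\omega_{le}$ and multipliers $\xi_{le}$.
3. Two independent CountSketch tables of the same vector $z$, where $z_e=\xi_ey_e$ with new multipliers $\xi_e$. In row $l\le r$ of a table, coordinate $e$ has a bucket $g_l(e)\in\{1,\dots,m\}$ and a sign $\sigma_l(e)$, and the counters are $C_{l,t}=\sum_{e:\,g_l(e)=t}\sigma_l(e)z_e$.

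After multiplication by $q$, these are $O(\ell^2)$ linear forms with integer coefficients of absolute value at most $q^2$.

Let $\tau$ be $8$ times the $\lceil r/4\rceil$-th largest of the numbers $|Y_l|$. Let $\widehat z_e$ be the median over $l$ of $\sigma_l(e)C_{l,g_l(e)}$ in the first table, and let $\widehat z'_e$ be the same median in the second. If $\Delta\le0$, set
$$\psi(\Phi y)=\sum_e\big(\tau+\widehat z'_e-\widehat z_e\big)\,\mathbf 1\{\widehat z_e>\tau\}.\tag{9}$$
If $\Delta>0$, apply (9) to $-\Phi y=\Phi(-y)$ and add $\Delta$.

It suffices to treat the case $\Delta\le0$. For $y=0$ the output is $0$. In the rest of the proof we write $P=P(y)\le N=N(y)$ and $\Gamma=P+N\in[1,dM]$.

*The threshold.* Chebyshev's inequality for the signs, followed by (8), gives
$$\operatorname{Prob}[|Y_l|>16\Gamma]\le\sum_e\mathbb E\min\Big\{1,\frac{\xi_{le}^2y_e^2}{(16\Gamma)^2}\Big\}\le\frac18.$$
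In the other direction, the event $\xi_{le}|y_e|>\Gamma/4$ is certain if $|y_e|>\Gamma/4$. Otherwise it has probability at least $2|y_e|/\Gamma$, by (7), the integrality of $y_e$ and $q\ge\Gamma$. So it occurs for some $e$ with probability at least $1-e^{-2}$. Given everything except the sign of such a term, at least one value of that sign makes $|Y_l|>\Gamma/4$. Thus
$$\operatorname{Prob}[|Y_l|>\Gamma/4]\ge\frac{1-e^{-2}}2>\frac38.$$
By Hoeffding's inequality, $2\Gamma\le\tau\le128\Gamma$ except with probability $2e^{-r/32}\le2e^{-\Lambda}$.

*The noise.* Write $\widehat z_e=z_e+\zeta_e$ and $\widehat z'_e=z_e+\zeta'_e$. Then $\zeta_e$ is the median over $l$ of
$$\sigma_l(e)\sum_{f\ne e:\ g_l(f)=g_l(e)}\sigma_l(f)z_f.\tag{10}$$
The variable $X=\sum_f\min\{1,z_f^2/\Gamma^2\}$ is a sum of independent terms in $[0,1]$, and $\mathbb EX\le2$ by (8). Hence $\mathbb E\exp(X)\le\exp(2\,\mathbb EX)\le e^4$, and $\operatorname{Prob}[X>2\Lambda]\le e^{-\Lambda}$.

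Fix $z$ with $X\le2\Lambda$. Applying Chebyshev's inequality to the signs and averaging over the buckets, we see that (10) exceeds $\Gamma$ in absolute value with probability at most $X/m\le1/8$. By Hoeffding's inequality the median does so with probability at most $e^{-\Lambda}$. Altogether, outside an event of probability at most $(2d+3)e^{-\Lambda}\le\rho/2$,
$$2\Gamma\le\tau\le128\Gamma,\qquad|\zeta_e|\le\Gamma,\quad|\zeta'_e|\le\Gamma\quad\text{for all }e.\tag{11}$$

Let $\bar\tau,\bar\zeta_e,\bar\zeta'_e$ be the projections of these variables onto the intervals in (11), and define
$$Z=\sum_eZ_e,\qquad Z_e=\big(\bar\tau+\bar\zeta'_e-\bar\zeta_e\big)\,\mathbf 1\{z_e+\bar\zeta_e>\bar\tau\}.$$
Then $Z$ equals (9) whenever (11) holds.

*The mean.* If $y_e\le0$, then $Z_e=0$. Suppose $y_e\ge1$. Conditionally on everything except the signs of the second table, $\bar\zeta'_e$ is symmetric, because reversing all signs of coordinate $e$ negates it. The indicator does not depend on those signs, so $\bar\zeta'_e$ contributes nothing to $\mathbb EZ_e$.

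By (10), the variable $\theta=\bar\tau-\bar\zeta_e\in[\Gamma,129\Gamma]$ is independent of $\xi_e$. Since $\theta/y_e\ge1$, (7) gives
$$y_e-\frac{2\theta}q\le\mathbb E\big[\theta\,\mathbf 1\{\xi_e>\theta/y_e\}\mid\theta\big]\le y_e.$$
Here $2\theta/q\le258\,dM/q\le\rho y_e$. Summing over $e$, we obtain $|\mathbb EZ-P|\le\rho P$.

*The variance.* Since $\bar\tau\ge2\Gamma$, we have $0\le Z_e\le2\bar\tau\,\mathbf 1\{z_e>\bar\tau/2\}$. Given $\bar\tau$, these indicators are independent, and by (7) their means sum to some $\mu\le2P/\bar\tau\le1$. Therefore
$$\mathbb E[Z^2\mid\bar\tau]\le4\bar\tau^2(\mu+\mu^2)\le16\bar\tau P\le2^{11}\Gamma P\le2^{12}PN.$$
This proves (b) for independent columns, with total variation error $\rho/2$.

*The seed.* Each column is a function of its own block of $O(\ell^2)$ random bits. For fixed $y$, the vector $\Phi y$ is computed by an automaton that reads these blocks in order and keeps the current index and the partial sum. Its state has $O(\ell^3)$ bits. Generate the blocks by Lemma 15 with a sufficiently large $s=O(\ell^3)$. This changes the law of $\Phi y$ by at most $2^{-s}\le\rho/2$, and the seed has $O(\ell^4)$ bits. Both (a) and (b) follow. ∎

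**Proof of Proposition 6.** We reduce from the index problem, in which Alice holds $t$ bits and sends one message, from which Bob must recover a bit of his choice. Success with probability $2/3$ requires a message of $\Omega(t)$ bits (Kremer et al., 1999).

Let $p=\lfloor1/(12\varepsilon)\rfloor\le n/12$. Set aside two sets $K_1,K_2$ of $3p$ vertices each, and form $\lfloor n/(2p)\rfloor$ disjoint groups of $p$ vertices among the rest. Alice encodes $t=\Omega(np)$ bits $X_{uv}$ as the edges inside the groups. She sends the state of the algorithm together with all degrees $d_u$, and the degrees cost $O(n\log p)$ bits.

To learn $X_{uv}$, Bob inserts cliques on $K_1$ and on $K_2$. He joins $u$ and $v$ to all of $K_1$, and joins every other vertex outside $K_1\cup K_2$ to all of $K_2$. A cut that splits $K_1\cup\{u,v\}$, or splits its complement, has at least $3p-1$ edges. Hence
$$\lambda=d_u+d_v-2X_{uv}\le2p-2.$$
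An estimate with error $\varepsilon\lambda<1$ determines $X_{uv}$. The state therefore has at least $\Omega(np)-O(n\log p)$ bits, which is $\Omega(n/\varepsilon)$ when $\varepsilon_0$ is small enough. ∎
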